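# Dense and Unique Nonnegative Matrix Factorization: How Few Zeros Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions of the zeros of a nonnegative matrix can guarantee that its nonnegative matrix factorization (NMF) is unique, whatever the values of the other entries. For rank $r$, Gillis (2012) proposed a condition of this kind with $r-1$ zeros in each of $r$ columns. In this paper, we show how far this number can be reduced. With $n\le 2^r$ columns, the least number of zeros per column that can force uniqueness lies between $\Omega(r/\ln n)$ and $O(r\ln r/\ln n)$. It equals $((\ln 2)^2+o(1))\,r/\ln n$ when $\ln n=o(\sqrt r)$. For every $r\ge3$, it is exactly two once $n\ge\binom{r}{\lfloor r/2\rfloor}$. The least total number of zeros is $\Theta(r^2/\ln r)$.

## 1 Introduction

Let $M$ be a nonnegative $m$-by-$n$ matrix. An exact NMF of $M$ with $r$ terms is a decomposition $M=UV$ with $U\in\mathbb R_+^{m\times r}$ and $V\in\mathbb R_+^{r\times n}$. The least possible $r$ is the nonnegative rank $\operatorname{rank}_+(M)$. The columns of $U$ are read as the hidden parts from which the data are built, so one wants to know when $M$ determines them.

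We work in the usual setting $\operatorname{rank}(M)=\operatorname{rank}_+(M)=r$. Any two factorizations $UV=\tilde U\tilde V$ with $r$ terms then satisfy $\tilde U=UQ$ and $\tilde V=Q^{-1}V$ for a unique invertible $Q$. The NMF is *unique* if $Q$ is always monomial, that is, a permutation matrix times a positive diagonal matrix.

### 1.1 Combinatorial Interpretation of NMF

A *pattern* is a 0/1 matrix $Z$. The matrix $M$ has *support* $Z$ if its positive entries are located exactly at the ones of $Z$. We write $[t]=\{1,\dots,t\}$.

**Definition 1 (Labeling).** A labeling of $Z$ in $[t]$ assigns a set $S_i\subseteq[t]$ to each row and a set $X_j\subseteq[t]$ to each column so that
$$Z_{ij}=0\iff S_i\subseteq X_j .$$
The least such $t$ is the *Boolean rank* $\operatorname{rank}_B(Z)$.

Every NMF induces a labeling of the support of $M$: take for $S_i$ the support of the row $U_{i:}$, and for $X_j$ the zero set of the column $V_{:j}$. We will use two standard reformulations.

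- A *rectangle* is an all-ones submatrix. Labelings in $[t]$ correspond to covers of the ones of $Z$ by $t$ rectangles, namely $\{i:k\in S_i\}\times\{j:k\notin X_j\}$ for $k\in[t]$.
- Row labels *decode* a set $F$ of rows if no row outside $F$ has its label contained in $\bigcup_{i\in F}S_i$. Row labels extend to a labeling if and only if they decode the zero set of every column.

### 1.2 Uniqueness from the Support

Gillis [13] motivates his data preprocessing by the principle that zeros in $M$ make NMF better posed. His Theorem 2 states that the NMF is unique if $M$ has $r$ nonzero columns, each with $r-1$ zeros lying in rows of different supports. This statement needs an additional rank hypothesis (see Example 1). It is correct in the special case where $M$ contains an $r$-by-$r$ monomial submatrix. We ask how many zeros such a condition really needs.

**Definition 2 (Forcing pattern).** Let $\mathcal M_r(Z)$ be the set of matrices with support $Z$ whose rank and nonnegative rank both equal $r$. The pattern $Z$ is *$r$-forcing* if $\mathcal M_r(Z)$ is nonempty and each of its members has a unique NMF.

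For $n\ge r\ge2$, let $d(r,n)$ be the least $d$ such that some $r$-forcing pattern with at most $n$ columns has at most $d$ zeros in every column. The number of rows is not restricted. Let $z(r)$ be the least total number of zeros in an $r$-forcing pattern of any size.

A forcing pattern can also be used as a local certificate. If it is the support of a rank-$r$ submatrix of $M$, then restricting two factorizations of $M$ to this submatrix shows that $Q$ is monomial.

The identity matrix gives
$$d(r,n)\le r-1,\qquad z(r)\le r(r-1), \tag{1.1}$$
and we know of no better bounds in the literature. The closest work is the following.

- **Conditions on the factors.** These include separability [10, 17] and the sufficiently scattered condition [15], which requires $r-1$ zeros in each column of $U$ [14, Remark 3]. An infinitesimally rigid factorization has at least $r^2-r+1$ zeros in $U$ and $V$ together [16]. These results concern the unknown factors rather than the support of the data.
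- **Conditions on the support.** The monomial submatrix reappears as a criterion for Boolean factorizations [9], and as the matrix case of a recent criterion for tensors [20, Corollary 3].
- **Boolean rank with few zeros.** The complement of the identity was treated with Sperner's theorem in [7]. Random covers give upper bounds of order $d\ln n$; see [2, 12]. Random patterns were studied in [18], and the related dimension of random orders in [11]. Shitov [19] proved that a pattern with exactly $r$ rows and Boolean rank $r$ has a column with at least $\sqrt r/2-1$ zeros, and that this order is optimal.

### 1.3 Outline of the Paper

Throughout, $c=(\ln2)^2$.

In Section 2, we show that every $r$-forcing pattern has Boolean rank exactly $r$. This gives lower bounds valid for all patterns (Theorem 1).

In Section 3, we construct three families of forcing patterns. Together with the lower bounds, they give the following results.

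- For $r\ge3$, one zero per column never forces uniqueness, while $d(r,n)=2$ for $n\ge\binom r{\lfloor r/2\rfloor}$ (Theorem 3).
- For an absolute constant $K$ and all $r\le n\le2^r$ (Theorem 4),
$$\frac{r}{10\log_2n}\;\le\; d(r,n)\;\le\; K\,\frac{r\ln r}{\ln n}.$$
- If $\ln n=o(\sqrt r)$, then $d(r,n)=(c+o(1))\,r/\ln n$. Moreover, $z(r)=\Theta(r^2/\ln r)$, with upper and lower bounds a factor $2+o(1)$ apart (Theorem 5).

In Section 4, we state what remains open.

## 2 Non-Uniqueness, Supports and Boolean Rank

We first note that many zeros in rows of different supports do not suffice.

**Example 1.** Let $r\ge4$, and let the rows of $M$ be all nonzero vectors $x\in\{0,1\}^r$ with $x_1\le x_2$. Then $\operatorname{rank}(M)=\operatorname{rank}_+(M)=r$, and the rows have different supports. Every column has at least $2^{r-2}-1\ge r-1$ zeros. Yet $M=MI$ is not the only NMF, since the first column can be subtracted from the second.

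Hence [13, Theorem 2] does not hold as stated. Its proof needs $r$ pairwise non-proportional columns, for each of which the rows containing the zeros have rank $r-1$; compare [14, Theorem 6].

The next lemma turns non-uniqueness into a covering question. The point requiring care is that the matrix we construct must have rank exactly $r$.

**Lemma 1.** *(a) If $\operatorname{rank}_B(Z)=r$, then $\mathcal M_r(Z)\neq\emptyset$. (b) If $Z$ is $r$-forcing, then $\operatorname{rank}_B(Z)=r$.*

*Proof.* Consider a cover, given as a list of nonempty rectangles. If some $t$ of them lie within fewer than $t$ rows, replace them by the full supports of these rows. Do the same for columns. Each such *reduction* gives a shorter cover.

If no reduction is possible, Hall's theorem gives distinct representatives for the row sets of the rectangles, and also for their column sets. If this cover has $r$ rectangles, generic nonnegative matrices $U$ and $V$ with the corresponding supports have rank $r$. Therefore $UV\in\mathcal M_r(Z)$. A minimum cover cannot be reduced, which proves (a).

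For (b), the assumption $\mathcal M_r(Z)\ne\emptyset$ gives $\operatorname{rank}_B(Z)\le r$. It also gives $r$ ones of $Z$ in distinct rows and columns. Let $E_1,\dots,E_r$ be the corresponding matrix units.

Suppose that $Z$ has a cover $\mathcal C_0$ with fewer than $r$ rectangles. Obtain $\mathcal C_l$ from $\mathcal C_{l-1}$ by appending the $1$-by-$1$ rectangle $E_l$ and then reducing as long as possible.

Let $W(\mathcal C)$ be the set of sums of real matrices of rank at most one, with one summand supported within each rectangle of $\mathcal C$. A reduction can only enlarge $W$, because the sum of the replaced terms can be split into its rows (or columns). Hence $E_1+\dots+E_r\in W(\mathcal C_r)$, and so $|\mathcal C_r|\ge r$.

Take the first $l$ with $|\mathcal C_l|\ge r$. Then $|\mathcal C_l|=r$, and no reduction was possible at step $l$. As above, $\mathcal C_l$ gives a matrix $UV\in\mathcal M_r(Z)$.

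The last rectangle $E_l$ lies inside another one, say the $k$th, because $\mathcal C_{l-1}$ was already a cover. For small $\tau>0$, replace $U_{:k}$ by $U_{:k}-\tau U_{:r}$ and $V_{r:}$ by $V_{r:}+\tau V_{k:}$, as in [13, Remark 2]. This is a second NMF with non-monomial $Q$, a contradiction. ∎

Part (a) of the next lemma is the usual random covering argument. Part (b) reaches the constant of a Bloom filter [5] with no dependence on the number of rows.

**Lemma 2.** *Let $n\ge2$ and $1\le d\le n$. Let $Z$ have at most $n$ columns, each with at most $d$ zeros. Then*

*(a) $\operatorname{rank}_B(Z)\le10\,d\log_2n$;*

*(b) $\operatorname{rank}_B(Z)\le(1+o(1))\,d\ln n/c$ as $d\to\infty$, uniformly in $n$ and $Z$.*

*Proof.* Take $h$ disjoint tables of $w$ cells. Each row picks one cell from each table, uniformly and independently, and these cells form its label. Call row $i$ *bad* if, for some column $j$ with $Z_{ij}=1$, its label is covered by the labels of the zero rows of column $j$.

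(a) After merging identical rows, $Z$ has at most $n(nd+1)<n^4$ entries. Take $w=2d$ and $h=\lceil4\log_2n\rceil$. A given entry makes its row bad with probability at most $2^{-h}\le n^{-4}$. So some outcome has no bad row, and $hw\le10d\log_2n$.

(b) Fix $0<\eta<1$, and set
$$t=\lceil3/\eta\rceil,\qquad w=\lceil d/\ln2\rceil,\qquad h=\lceil(1+2\eta)\log_2n\rceil .$$
Fix distinct rows $i_1,\dots,i_t$, and columns $j_1,\dots,j_t$ (not necessarily distinct) with $Z_{i_lj_l}=1$.

In one table, let $Y_l$ be the fraction of cells picked by the zero rows of column $j_l$ other than $i_1,\dots,i_t$. Its mean is at most $1-(1-1/w)^d=1/2+o(1)$. Its variance is at most $d/w^2=o(1)$, since each pick changes it by at most $1/w$.

The rows $i_1,\dots,i_t$ pick distinct cells except with probability at most $t^2/w$. Hence the probability that, for every $l$, the cell of $i_l$ is also picked by a zero row of column $j_l$ is at most
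$$t^2/w+\mathbb E[Y_1\cdots Y_t]\le2^{-t}+o(1).$$
The tables are independent. Summing over $j_1,\dots,j_t$, the $t$ rows are all bad with probability at most
$$n^t\,(2^{-t}+o(1))^h\le n^{-\eta t}\le n^{-3}$$
for large $d$.

By Markov's inequality, a given column has at least $\eta d$ bad zero rows with probability at most
$$n^{-3}\binom dt\Big/\binom{\lceil\eta d\rceil}t\le(2/\eta)^tn^{-3}.$$
Since $n\ge d$ is large, there is an outcome in which this happens for no column.

The rows that are not bad form a submatrix of Boolean rank at most $hw=(1+2\eta+o(1))\,d\ln n/c$. By (a), the bad rows form a submatrix of Boolean rank at most $10\eta d\log_2n$. Add the two bounds and let $\eta\to0$. ∎

**Theorem 1.** *For all $n\ge r\ge2$, we have $d(r,n)\ge r/(10\log_2n)$. As $r\to\infty$,*
$$d(r,n)\ge(c-o(1))\frac r{\ln n}\quad\text{if }\ln n=o(r),\qquad\text{and}\qquad z(r)\ge\Big(\frac c2-o(1)\Big)\frac{r^2}{\ln r}.$$

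*Proof.* By (1.1), $d(r,n)\le n$, so Lemmas 1(b) and 2(a) give the first bound. If $\ln n=o(r)$, this bound tends to infinity, and Lemma 2(b) gives the second.

For the third, let $Z$ be $r$-forcing with at most $r^2$ zeros. Let $d_1\ge d_2\ge\cdots$ be the numbers of zeros in its columns.

There are at most $r^2+1$ distinct columns. By Lemma 2(a), those with fewer than $r/\ln^2r$ zeros can be covered by $o(r)$ rectangles. At most $r\ln^2r$ columns remain.

Let $0\le t<r$ and suppose that $d_{t+1}\le r$. Cover the first $t$ columns by one rectangle each, and apply Lemma 2(b) to the columns not yet covered, if any. By Lemma 1(b),
$$r\le t+(1+o(1))\,d_{t+1}\ln r/c+o(r),$$
uniformly in $t$. This inequality is trivial if $d_{t+1}>r$. Summing it over $0\le t<r$ gives the bound on $\sum_t d_{t+1}$. ∎

## 3 Forcing Uniqueness with Few Zeros

By Lemma 1 and Shitov's theorem, a forcing pattern with $r$ rows has a column with $\Omega(\sqrt r)$ zeros. By Theorem 1, the same is true of a forcing pattern with $r$ columns. To go below $\sqrt r$, we must therefore force a factorization other than $M=IM$ or $M=MI$. Our first two constructions do so by requiring an antichain so large that it barely fits among the subsets of $[r]$.

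### 3.1 Antichains

Set $s=\lfloor r/2\rfloor$ and $B=\binom rs$. A *middle layer* is the family of all subsets of $[r]$ of size $\lfloor r/2\rfloor$, or the family of all those of size $\lceil r/2\rceil$. An *antichain* is a family of sets none of which contains another.

**Theorem 2 (Sperner's theorem and the LYM inequality; see [3]).** *Every antichain $\mathcal A$ of subsets of $[r]$ satisfies $\sum_{A\in\mathcal A}\binom r{|A|}^{-1}\le1$. Hence $|\mathcal A|\le B$, and $|\mathcal A|=B$ only if $\mathcal A$ is a middle layer.*

### 3.2 Two Zeros per Column

The construction below adds one row to the matrix of [7]. This row identifies one rank-one term, and subtracting that term reveals enough new zeros to identify the others. Factors are also identified sequentially in [14].

**Theorem 3.** *Let $r\ge3$. Then $d(r,n)\ge2$ for every $n$, with equality for $n\ge B$.*

*Proof.* **One zero is not enough.** Suppose that $Z$ is $r$-forcing with at most one zero per column. Let $N$ be the number of rows containing a zero. The labels of these rows form an antichain, so $N\le B$.

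If $N\le r-1$, label these rows by distinct singletons of $[r-1]$, and all other rows by $[r-1]$. These labels decode every column, contradicting Lemma 1(b). Hence $r\le N\le B$.

Choose $N$ distinct $s$-subsets of $[r]$ whose incidence vectors span $\mathbb R^r$, and let these vectors be the rows of $U$. Write $J$ for an all-ones matrix, and set
$$Q=J/s-I,\qquad\tilde U=UQ=J-U\ge0 .$$
The matrix $Q$ is symmetric, invertible and not monomial. Thus $U\tilde U^T=\tilde UU^T$ is a rank-$r$ matrix with two different NMFs, and its zeros are exactly its diagonal entries.

To obtain the support $Z$, repeat columns, append copies of the sum of all columns, and append copies of the sum of all rows. Both factorizations extend, with the same $Q$. This is a contradiction.

**Two zeros are enough.** For $r=3$, use the identity. For $r\ge4$, index the columns by the $s$-subsets $X$ of $[r]$. Index the rows by the $s$-subsets $S$ and one extra set, $\{r\}$. Put a zero wherever the row set is contained in the column set. Each column then has at most two zeros.

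*Step 1: the labelings.* Take any labeling in $[r]$. For an $s$-set $S$, let $f(S)$ be its row label and $g(S)$ its column label. Then $f(S)\subseteq g(X)$ if and only if $S=X$.

It follows that $f$ and $g$ are injective and that their images are antichains of size $B$. By Theorem 2, these images are middle layers. Each $f(S)$ lies in exactly one $g(X)$, so the two layers coincide and $f=g$. In particular, all of $[r]$ is used. Hence the Boolean rank is $r$, and $\mathcal M_r(Z)\ne\emptyset$ by Lemma 1(a).

Let $t$ be the size of the sets $f(S)$, and let $A$ be the label of the extra row. Exactly a fraction $s/r$ of the $t$-sets contain $A$, so $A\neq\emptyset$. If $|A|\ge2$, this fraction would be at most $t(t-1)/(r(r-1))$, which is less than $s/r$ because $s\ge2$. So $|A|=1$ and $t=s$. After renaming, $A=\{r\}$, and $r\in f(S)$ if and only if $r\in S$.

*Step 2: one common term.* Let $M\in\mathcal M_r(Z)$ and $M=UV=\tilde U\tilde V$, with $\tilde U=UQ$. Normalize the two labelings $f$ and $\tilde f$ as in Step 1. We claim that
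$$\text{if }Ux\text{ vanishes on all rows }S\text{ with }k\notin f(S),\text{ then }x\text{ is a multiple of }e_k. \tag{3.1}$$
Suppose that $x$ is nonzero on $[r]\setminus\{k\}$. Changing the sign of $x$ if necessary, it has at least as many positive as negative entries there. It then has at least $s$ nonnegative entries there, one of which is positive. Some $s$-set of these coordinates, including the positive one, is the support of a row of $U$. That row has a positive product with $x$, which proves (3.1).

By (3.1), $\tilde U_{:r}$ is a multiple of $U_{:r}$. The extra row of $M$ is a positive multiple of both $V_{r:}$ and $\tilde V_{r:}$, and only the $r$th term contributes to it. Therefore $U_{:r}V_{r:}=\tilde U_{:r}\tilde V_{r:}$.

*Step 3: the other terms.* Subtract this common term from $M$. For $r\in S$ and $r\notin X$, the entry $(S,X)$ of the difference vanishes if and only if $f(S)\setminus\{r\}\subseteq f(X)$. The same holds for $\tilde f$. Hence $\tilde f\circ f^{-1}$ induces an automorphism of the containment graph between the $(s-1)$-subsets and the $s$-subsets of $[r-1]$, preserving each side.

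Such an automorphism comes from a permutation of $[r-1]$; we recall the argument. Give the edge $(A,A\cup\{y\})$ the color $y$. Every $6$-cycle consists of a fixed $(s-2)$-set extended by one or two of three further elements, so opposite edges have the same color. Conversely, two edges of the same color are linked by a chain of such oppositions, obtained by exchanging one element of $A$ at a time. The automorphism therefore permutes the colors. Finally, an $s$-set is the set of colors of its edges, and an $(s-1)$-set is the complement of the set of colors of its edges.

After permuting the terms of the second factorization, we thus have $\tilde f=f$. Applying (3.1) to every $k$ shows that $Q$ is diagonal. ∎

### 3.3 Trading Zeros for Columns

The previous pattern has about $2^r/\sqrt r$ columns. We now describe almost every middle set as a union of a few rows taken from a much shorter list, and keep only a sample of the resulting columns. Any labeling of the sample will have to work for almost all the omitted columns as well. This sampling step is the Occam argument of learning theory [6].

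Let $r$ be large and $r^{50}\le n\le2^r$, and set
$$b=\lfloor\tfrac14\log_2n\rfloor,\qquad\lambda=30\,(r/b)\ln r,\qquad\ell=\lceil4\ln r\rceil,\qquad\delta=r^{-20}.$$
Let $\mathcal X$ be the union of the middle layers. Let $q(a)$ be the fraction of the sets in $\mathcal X$ that contain a given $a$-set. In the layer of $t$-sets, this fraction is $\binom ta/\binom ra$. Hence
$$q(a+1)\le0.6\,q(a)\ \text{ for all }a<r,\qquad q(a)\ge\binom sa\Big/\binom ra\ge4^{-a}\ \text{ for }a\le r/4. \tag{3.2}$$
Define the *windows*
$$W_k=\{k-\ell+1,\dots,k\}\cap[r],\qquad1\le k\le r+\ell-1 .$$
Given a list of subsets of $[r]$, call $X\in\mathcal X$ *good* if it contains at most $24\lambda+32\ell$ members of the list and is equal to their union.

**Lemma 3.** *There is a list $S_1,\dots,S_m$ with $m\le r^3\sqrt n$, including all the windows, for which all but a fraction $\delta$ of $\mathcal X$ is good.*

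*Proof.* Add to the windows $\lceil\lambda\binom rb/\binom sb\rceil$ independent uniform $b$-subsets of $[r]$. The bound on $m$ follows from (3.2) and $4^b\le\sqrt n$.

Fix $X\in\mathcal X$. The number of random sets inside $X$ is binomial. Its mean lies between $\lambda$ and $4\lambda$, because $\binom{s+1}b\le2\binom sb$ for $b\le r/4$. By Chernoff's bound, it exceeds $24\lambda$ with probability at most $2^{-24\lambda}\le r^{-30}$. A given element of $X$ lies in none of the random sets inside $X$ with probability at most $e^{-\lambda b/r}=r^{-30}$.

If $X$ contains more than $32\ell$ windows, then more than $30\ell$ of them have size $\ell$. Thirty of these have indices congruent modulo $\ell$, and so are disjoint. The fraction of such $X$ is at most $r^{30}\,0.6^{30\ell}\le r^{-30}$.

The expected fraction of sets that are not good is therefore at most $(r+2)r^{-30}\le\delta$. ∎

Fix such a list, and write $F(X)=\{i:S_i\subseteq X\}$.

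**Lemma 4.** *Suppose that the labels $S'_1,\dots,S'_m\subseteq[r]$ decode $F(X)$ for all but a fraction $\delta$ of the good sets $X$. Let $W'_k$ be the label of the window $W_k$. Then there is a permutation $\pi$ of $[r]$ such that $W'_k=\pi(W_k)$ for all $k$.*

*Proof.* Let $\mathcal G$ be the family of good sets $X$ for which $F(X)$ is decoded, so that $|\mathcal G|\ge(1-2\delta)|\mathcal X|$. Put $\varphi(X)=\bigcup_{i\in F(X)}S'_i$. Then
$$S'_i\subseteq\varphi(X)\iff S_i\subseteq X\qquad(X\in\mathcal G). \tag{3.3}$$
For $X,Y\in\mathcal G$, the inclusion $\varphi(X)\subseteq\varphi(Y)$ implies $F(X)\subseteq F(Y)$. Since $X$ is good, this implies $X\subseteq Y$. So $\varphi$ is injective on $\mathcal G$, and it maps the part of $\mathcal G$ in each layer onto an antichain of size at least $(1-4\delta)B$.

A set $A\notin\mathcal X$ has $\binom r{|A|}\le B/(1+2/r)$. If $u$ members of one of these antichains lie outside $\mathcal X$, the LYM inequality gives
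$$1-4\delta+\frac{2u}{rB}\le1,\qquad\text{that is,}\qquad u\le2r\delta B .$$
Hence $\varphi$ maps all but a fraction $3r\delta$ of $\mathcal X$ injectively into $\mathcal X$.

Let $A$ be a union of at most three windows, and let $A'$ be the union of their labels. By (3.3), $A\subseteq X$ if and only if $A'\subseteq\varphi(X)$. Counting such sets on both sides gives
$$\big|q(|A|)-q(|A'|)\big|\le3r\delta=3r^{-19}.$$
If $|A|\ne|A'|$, then (3.2) makes the left side at least $0.4\,q(|A|)\ge0.4\cdot4^{-3\ell}\ge r^{-17}$. So $|A|=|A'|$.

By inclusion–exclusion, the regions of the Venn diagram of any three windows have the same sizes as the corresponding regions for their labels.

Set $W_0=W'_0=\emptyset$. For $k\in[r]$ we have $W_k\setminus W_{k-1}=\{k\}$, so $W'_k\setminus W'_{k-1}$ is a singleton $\{\pi(k)\}$. The diagram of $W_{k-1},W_k,W_l$ shows that $\pi(k)\in W'_l$ if and only if $k\in W_l$. Different elements lie in different sets of windows, so $\pi$ is injective. It is therefore a permutation, and $W'_l=\pi(W_l)$. ∎

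**Theorem 4.** *There is an absolute constant $K$ such that, for all $2\le r\le n\le2^r$,*
$$\frac r{10\log_2n}\le d(r,n)\le K\,\frac{r\ln r}{\ln n}.$$

*Proof.* The lower bound is in Theorem 1. If $r$ is bounded or $n<r^{50}$, the upper bound follows from (1.1). Otherwise, take the list of Lemma 3, and draw
$$N=rm/\delta\le r^{24}\sqrt n\le n$$
good sets $X_1,\dots,X_N$ uniformly and independently.

There are $2^{rm}$ choices of row labels in $[r]$. A choice violating the hypothesis of Lemma 4 decodes all the sets $F(X_j)$ with probability at most $e^{-\delta N}=e^{-rm}$. We can therefore fix a sample for which no such choice decodes all of them.

Define $Z_{ij}=0$ if and only if $S_i\subseteq X_j$. Each column has at most $24\lambda+32\ell=O(r\ln r/\ln n)$ zeros, and Lemma 4 applies to every labeling of $Z$ in $[r]$. In particular, every such labeling uses all of $[r]$. So $\operatorname{rank}_B(Z)=r$, and $\mathcal M_r(Z)\ne\emptyset$ by Lemma 1(a).

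Let $M\in\mathcal M_r(Z)$ and $M=UV=\tilde U\tilde V$. After permuting the terms of both factorizations, the row of each window $W_k$ has support $W_k$ in both $U$ and $\tilde U$.

In both matrices, the rows $W_1,\dots,W_r$ form a lower triangular submatrix with positive diagonal. Hence the matrix $Q$ with $\tilde U=UQ$ is lower triangular with positive diagonal. In the same way, the rows $W_\ell,\dots,W_{r+\ell-1}$ show that $Q$ is upper triangular. So $Q$ is monomial. ∎

**Corollary 1.** *For fixed $0<\gamma<1$, the least number of columns of an $r$-forcing pattern with at most $r^\gamma$ zeros per column is $\exp(r^{1-\gamma+o(1)})$.*

### 3.4 The Optimal Constant for Moderately Many Columns

When $\ln n=o(\sqrt r)$, the factor $\ln r$ can be removed, and the constant in Theorem 1 is attained. The same constant governs nonadaptive group testing [4, 8]. The next lemma is proved in Appendix A with ideas from that literature.

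**Lemma 5.** *Fix $0<\epsilon<1$. Let $n\ge(1+\epsilon)r$ and $p=(1+\epsilon)c/\ln n$. Let $Z$ be an $r$-by-$n$ pattern whose entries are independently zero with probability $p$. With probability tending to one as $r\to\infty$:*

*(i) for any rows $i\ne h$, at least $pn/4$ columns $j$ have $Z_{ij}=1$ and $Z_{hj}=0$;*

*(ii) there is no nonempty set $I$ of rows such that the submatrix $Z(I,:)$ has a cover by at most $|I|$ rectangles, each with at least two rows.*

**Theorem 5.** *Let $r\to\infty$. If $n\ge r$ and $\ln n=o(\sqrt r)$, then*
$$d(r,n)=(c+o(1))\frac r{\ln n}.$$
*Moreover,*
$$\Big(\frac c2-o(1)\Big)\frac{r^2}{\ln r}\le z(r)\le(c+o(1))\frac{r^2}{\ln r}.$$

*Proof.* The lower bounds are in Theorem 1. Let $Z$ satisfy (i) and (ii), and take any cover of $Z$ by at most $r$ rectangles.

As long as some remaining rectangle has at most one remaining row, delete the rectangle and that row, if there is one. The remaining rectangles always cover the remaining rows and never outnumber them. By (ii), the process deletes every row.

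Hence there are exactly $r$ rectangles. After renumbering, their row sets satisfy $k\in A_k\subseteq[k]$. Suppose that $A_l=\{l\}$ for all $l>k$. Then the $k$th rectangle covers row $k$ by itself, so by (i) it contains no other row. By downward induction, $A_k=\{k\}$ for all $k$.

Thus $\operatorname{rank}_B(Z)=r$, and $U$ is monomial in every NMF with $r$ terms of a matrix with support $Z$. Together with Lemma 1(a), this shows that $Z$ is $r$-forcing. So is its transpose.

If $\ln n=o(\sqrt r)$, then $pr/\ln n\to\infty$. By Chernoff's bound, with probability tending to one every column has at most $(1+\epsilon)pr$ zeros. This gives $d(r,n)\le(1+\epsilon)^2c\,r/\ln n$ for $n\ge(1+\epsilon)r$.

For smaller $n$, use the transpose of the pattern with $\lceil(1+\epsilon)r\rceil$ columns. The same estimate gives
$$d(r,n)\le d(r,r)\le\big((1+\epsilon)^3c+o(1)\big)\,r/\ln r .$$
Finally, $z(r)\le r\,d(r,r)$. Letting $\epsilon\to0$ completes the proof. ∎

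**Remark 1.** The preprocessing in [13] looks for an invertible $Q$ with $Q^{-1}\ge0$ such that $MQ$ is nonnegative and sparse. Let $M$ have rank $r$ and the transposed support just constructed, which has $r$ columns. Only a fraction $O(1/\ln r)$ of its entries vanish. Yet every admissible $Q$ is monomial, because $M=(MQ)Q^{-1}$ is an NMF. So no preprocessing of this form creates a single new zero, whatever the values of the positive entries.

## 4 Conclusion and Further Research

We have shown that the support of a matrix can force uniqueness with far fewer than $r-1$ zeros per column:

- With $r$ columns, about $0.48\,r/\ln r$ zeros per column are necessary and sufficient.
- With $n\le2^r$ columns, the answer is $r/\ln n$ up to a factor $O(\ln r)$.
- With no limit on the number of columns, the answer is two.

Two gaps remain. We do not know whether the factor $\ln r$ in Theorem 4 can be removed when $\sqrt r\ll\ln n\ll r$. It enters our proof through the requirement that random rows cover every element of almost every middle set. We also do not know the leading constant of $z(r)$, which Theorem 5 determines only within a factor of two.

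## Appendix A: Proof for Lemma 5

The averaging of weights below comes from Aldridge [1]. The removal of frequent elements and the selection of independent events come from [4, 8]. In our setting, the cover may depend on $Z$, either side of a rectangle may be short, and no slack in the number of rectangles is allowed.

*Proof.* Statement (i) follows from Chernoff's bound and a union bound over the pairs of rows.

Set $L=\lceil\ln^3n\rceil$. An $L$-by-$L$ rectangle exists with probability at most $n^{2L}e^{-pL^2}=o(1)$. We may therefore restrict attention to covers in which every rectangle has a side of size at most $L$.

Given a cover violating (ii), with $a=|I|$, list one such side of each rectangle. The set $I$ together with this list is the *skeleton* of the cover. The list has at most $a$ sets. Each is either a set of $2$ to $L$ rows of $I$, or a set of $1$ to $L$ columns.

Call a row of $I$, or a column, *light* if it lies in at most $L^4$ listed sets. At most $a/L^3$ rows and at most $a/L^3$ columns are not light. Call a listed set *private* if it has exactly one light member. Let $P$ be the number of private row sets, and put $a'=a-P$.

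**Case 1: $a'\le a/L^2$.** The listed sets other than the private row sets contain at most $a/L$ rows and at most $a/L$ columns. At most $a/2$ light rows lie in two or more private sets. Since $a/L^3+a/L+a/2<a$, some row $i\in I$ lies in at most one listed set.

Let $h$ be another row of that set, or any other row if there is no such set. By (i), and since $pn/4>a/L$, some column $j$ outside all listed sets has $Z_{ij}=1$ and $Z_{hj}=0$. No rectangle covers $(i,j)$. So (i) excludes this case.

**Case 2: $a'>a/L^2$.** Fix a skeleton of this kind. We bound the probability that it comes from a cover.

Let $I_0$ and $J_0$ be the sets of light rows and light columns that lie in no private set. Let $T_1$ and $T_2$ be the numbers of listed row sets and column sets with at least two light members. Let $P'$ be the number of private column sets. Then $T_1+T_2+P'\le a'\le r$. Since $n-r\ge\epsilon n/2$, for large $n$ we have
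$$|I_0|\ge(1-1/L)\,a',\qquad|J_0|\ge n-P'-a/L^3\ge T_1+T_2+\epsilon n/3. \tag{A.1}$$

Give a listed set with $x\ge2$ light members the weight
$$\omega(x)=-\ln\big(1-(1-p)^{x-1}\big).$$
The function $-y\ln(1-e^{-y})$ has maximum $c$ on $y>0$, attained at $y=\ln2$. Hence $(x-1)\,\omega(x)\le c/p$. Also $\omega(x)\le\ln(1/p)$, so
$$x\,\omega(x)\le\kappa:=c/p+\ln(1/p).$$

Let $\alpha_i$ be the total weight of the listed sets containing row $i\in I_0$. Define $\beta_j$ in the same way for $j\in J_0$. By (A.1), their averages satisfy
$$\bar\alpha+\bar\beta\le\kappa\Big(\frac{T_1}{|I_0|}+\frac{T_2}{|J_0|}\Big)\le\frac\kappa{1-1/L}\le\Big(1-\frac\epsilon3\Big)\ln n$$
for large $n$.

By Markov's inequality, at least a fraction $\epsilon/24$ of the rows in $I_0$ have $\alpha_i\le\bar\alpha+\frac\epsilon{12}\ln n$. The same holds for the columns in $J_0$. Thus there are $\Omega(an/L^2)$ pairs $(i,j)\in I_0\times J_0$ with
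$$\alpha_i+\beta_j\le(1-\epsilon/6)\ln n .$$

For such a pair, let $\mathcal E_{ij}$ be the event that all of the following hold:

- $Z_{ij}=1$;
- every listed row set containing $i$ has a light row with a zero in column $j$;
- every listed column set containing $j$ has a light column with a zero in row $i$.

If $\mathcal E_{ij}$ occurs, no rectangle with a listed side covers $(i,j)$, so the skeleton does not come from a cover. Given $Z_{ij}=1$, the other requirements are decreasing events in independent entries. Harris's inequality gives
$$\Pr(\mathcal E_{ij})\ge(1-p)\,e^{-\alpha_i-\beta_j}\ge\tfrac12\,n^{-1+\epsilon/6}.$$

These events involve only light rows and light columns. Each event therefore depends on at most $2L^5$ entries, and each entry affects at most $2L^5$ events. A greedy choice gives $\Omega(an/L^{12})$ events depending on disjoint sets of entries. They are independent, so the probability that none occurs is at most
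$$\exp\big(-\Omega(a\,n^{\epsilon/6}/L^{12})\big).$$

There are at most $n^a(3n^L)^a=\exp(O(aL\ln n))$ skeletons with $|I|=a$. Since $L$ is polylogarithmic in $n$, the union bound over all these skeletons and all $a\ge1$ tends to zero. This proves (ii). ∎
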